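# Rate-Optimal Feature Screening for Network Autoregression on General Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Network-based sure independence screening (NW-SIS) is known to be strongly consistent when the marginal signals stay bounded away from zero and the network satisfies spectral and convergence conditions. We remove both requirements. For independent sub-Gaussian predictor rows and errors, and for every exogenous network on which the model has a unique solution, squared marginal correlations of order $\log p/n$ suffice. We then treat signal cancellation. If the design is also well conditioned and the sparsity is at most a small multiple of $n/\log p$, a joint procedure recovers the true model exactly once the nonzero coefficients exceed a multiple of $\sigma\sqrt{\log p/n}$. Both rates are optimal even when the network effect is known. If the network may depend on the data, exact recovery can fail at any signal strength. For $s$ relevant features and a sparsity bound $m\lesssim\sqrt{n/\log p}$, we show that the best screening size that can then be guaranteed is exactly $s+m$, and that it is attained at the same signal rate.

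*Key words and phrases:* Endogenous network, feature screening, minimax lower bound, network autoregression, signal cancellation.

## 1. Introduction

Outcomes observed on a network are rarely independent. Users respond to their friends, and returns move together across linked firms. The network autoregression model describes such dependence by regressing each response on an average of neighboring responses and on the predictors of the node (Lee, 2004). In many applications these predictors far outnumber the nodes.

Sure independence screening (Fan and Lv, 2008) is a standard first step with so many predictors. Huang, Zhu, Li and Wang (2021), abbreviated HZLW below, adapted it to networks. Their NW-SIS ranks features by multiple correlation with the response and its network lag. Their Theorem 1 shows that it keeps all relevant features in a model of controlled size. The theorem needs a minimal marginal signal bounded away from zero, bounded spectra for the weighting matrix and the response covariance, and convergence of several network traces. These conditions exclude networks with large hubs, and they force the number of relevant features to stay bounded. HZLW also leave open the problem of signal cancellation, in which a relevant feature has no marginal correlation with the response.

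For independent observations, cancellation can be handled by forward regression (Wang, 2009) or multi-stage convex relaxation (Zhang, 2013). Zhu (2026) treats continuous-time regression, and Laha and Mukherjee (2021) study support recovery in sparse canonical correlation analysis. For spatial models, penalized methods estimate the network effect along with the coefficients (Higgins and Martellosio, 2023; Zeng, Zhong and Xu, 2024). That effect can be inestimable in dense networks (Hayes and Levin, 2024). We know of no earlier screening guarantee for this model that is uniform over networks.

Two questions therefore arise. Does the network make screening harder at all? Does the answer change when links depend on the data? Write $\delta=\sqrt{\log p/n}$. Under sub-Gaussian tails we prove the following.

1. On every exogenous network for which the model has a unique solution, NW-SIS is strongly screening consistent at marginal correlations of order $\delta$ (Theorem 1). This contains Theorem 1 of HZLW.
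2. On the same networks, with a well-conditioned design and sparsity at most a small multiple of $n/\log p$, a joint procedure recovers the true model from coefficients of order $\sigma\delta$. No marginal signal is needed (Theorem 2).
3. For such designs and a network that depends on the data in any way, a second procedure keeps all $s$ relevant features and at most $m$ others, where $m$ bounds the sparsity. It needs coefficients of order $\sigma\delta(1+m\delta)$ (Theorem 3).
4. The rates in the first two results cannot be improved, and neither can the size $s+m$ in the third (Theorem 4).

The main tool is a bound showing that an exogenous network lag behaves like noise once a suitable multiple of the filtered response is subtracted. Its constants do not involve the network.

Section 2 studies NW-SIS. Section 3 introduces the joint procedures and gives the lower bounds. Section 4 concludes. All proofs are in the Supplementary Material at the end.

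## 2. Network-Based Independence Screening

### 2.1 Model and Notations

We observe a response $Y\in\mathbb R^n$, a design $X\in\mathbb R^{n\times p}$ with $p\ge3$, and a weighting matrix $W\in\mathbb R^{n\times n}$. They satisfy
$$Y=\rho WY+X\beta+\varepsilon. \tag{2.1}$$
The rows of $X$ are $x_i^\top$, with covariance $\Sigma$, and its columns are $X_j$. The true model is $S=\{j:\beta_j\ne0\}$. Let $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Put
$$Y^*=X\beta+\varepsilon,\qquad \nu=\beta^\top\Sigma\beta+\sigma^2,\qquad r_j=(\Sigma\beta)_j/\sqrt\nu,\qquad \gamma=\min_{j\in S}r_j^2,$$
where $\sigma^2=\operatorname{Var}(\varepsilon_i)>0$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle u,v\rangle_n=u^\top v/n$, and $\|u\|_n=\|u\|/\sqrt n$. The projection onto the span of $\{X_j:j\in M\}$ is $P_M$.

Let $V=\operatorname{span}(Y,WY)$, with projection $P_V$. The unobserved vector $Y^*=Y-\rho WY$ lies in this observed space, whatever $W$ is. The NW-SIS statistic and model are
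$$\widehat R_j^2=\|P_VX_j\|^2/\|X_j\|^2,\qquad \widehat{\mathcal M}^R=\{j:\widehat R_j^2\ge c_\gamma\}.$$

### 2.2 Theoretical Properties

Each result uses some of the following conditions.

**(A1)** (Tails) The pairs $(x_i,\varepsilon_i)$ are i.i.d. and centered, $\varepsilon_i$ is independent of $x_i$, and $\Sigma_{jj}=1$. The sub-Gaussian norms of $X_{ij}$, $\varepsilon_i/\sigma$ and $Y_i^*/\sqrt\nu$ are at most $K$.

**(A2)** (Exogenous Network) $W$ is deterministic or independent of $(X,\varepsilon)$, and $I-\rho W$ is invertible.

**(A3)** (Design) $\lambda_{\min}(\Sigma)\ge\kappa>0$, and $a^\top x_i$ has sub-Gaussian norm at most $K\|a\|$ for every $a\in\mathbb R^p$.

Condition (A2) needs no normalization of $W$, no bound on degrees or eigenvalues, and no bound on $\rho$. Condition (A3) is used only in Section 3. Throughout, $c$ and $C$ are positive constants that depend only on $K$, and on $\kappa$ when (A3) is assumed. Their values may change between occurrences.

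Let $\widehat r_j=X_j^\top Y^*/(\|X_j\|\|Y^*\|)$ be the correlation that one would use if $\rho$ were known.

**Proposition 1.** *Assume (A1), (A2) and $\delta\le c$. With probability at least $1-C/p$, for all $j$,*
$$0\le\widehat R_j^2-\widehat r_j^2\le C\delta^2,\qquad \big|\widehat R_j-|r_j|\big|\le C\delta .$$

**Theorem 1.** *Assume (A1), (A2), $\delta\le c$ and $C\delta^2\le c_\gamma\le\gamma/2$. With probability at least $1-C/p$,*
$$S\subset\widehat{\mathcal M}^R\qquad\text{and}\qquad|\widehat{\mathcal M}^R|\le2\lambda_{\max}(\Sigma)/c_\gamma .$$

The proofs are given in Section S2.

**Remark 1.** Theorem 1 implies Theorem 1 of HZLW. To see this, give matrices the inner product $\operatorname{tr}(A^\top B)/n$. Their population measure is $r_j^2$ times the squared norm of the projection of $I$ onto the span of $(I-\rho W)^{-1}$ and $W(I-\rho W)^{-1}$. This span contains $I$, so their measure equals $r_j^2$. Moreover,
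$$s\gamma\le\sum_jr_j^2=\beta^\top\Sigma^2\beta/\nu\le\lambda_{\max}(\Sigma). \tag{2.2}$$
Their conditions (C4) and (C5) thus force $s=O(1)$ and $\|\beta\|_1=O(\sqrt\nu)$. For fixed $\sigma$, their (C1) then gives (A1). Row normalization and $|\rho|<1$ give (A2).

At their threshold $c_\gamma=\gamma/2$, our size bound is $4\lambda_{\max}(\Sigma)/\gamma$, without their factor $s$. The signal $\gamma$ may now decrease to order $\log p/n$. Their condition (C3) and the network part of (C4) are no longer needed.

## 3. Network-Based Joint Screening

### 3.1 Candidate Models

To avoid cancellation, we scan the directions of $V$ and fit a sparse regression in each. The procedure uses a sparsity bound $m$, a grid size $N$ and a constant $L$.

Take $4N$ equally spaced points on the circle $\{v\in V:\|v\|_n=1\}$, or both of its points if $\dim V=1$. For each such $v$ and all $\lambda,\theta\in\{2^{-l}:0\le l\le\lceil\log_2N\rceil\}$, start from $A=\emptyset$ and repeat the following update $\lceil\log_2m\rceil+1$ times:
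$$b\in\arg\min_b\Big\{\tfrac12\|v-Xb\|_n^2+\lambda\sum_{j\notin A}|b_j|\Big\},\qquad A\leftarrow\{j:|b_j|>\theta\}. \tag{3.1}$$
This is the multi-stage relaxation of Zhang (2013). If the final set has $|A|\le m$, call $(v,A)$ a *candidate*. We impose one more condition.

**(A4)** (Tuning) $s\le m$, $m\delta^2\le L^{-3}$, $N\ge2\sqrt{n\nu}/\sigma$, and $L\ge L_0$ for a sufficiently large constant $L_0=L_0(K,\kappa)$.

For example, $N=n^2$ works whenever $\nu/\sigma^2\le n^3/4$. With this choice, both procedures below solve only polynomially many convex programs. The constants $c$ and $C$ do not depend on $L$.

**Proposition 2.** *Assume (A1), (A3), (A4) and $\beta_{\min}\ge L^2\sigma\delta$. The matrix $W$ may depend on $(X,\varepsilon)$ in any way. With probability at least $1-C/p$, some candidate has model $S$.*

The proof is given in Section S3.

### 3.2 Exogenous Networks

For a model $M$, define
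$$\Lambda(M)=\min_{v\in V,\ \|v\|_n=1}\|(I-P_M)v\|_n^2 .$$
This is a least variance ratio in the sense of Anderson and Rubin (1949). It extends NW-SIS, since $\Lambda(\{j\})=1-\widehat R_j^2$. In the spirit of the extended BIC (Chen and Chen, 2008), let $\widehat{\mathcal M}^J$ minimize $\Lambda(M)\exp(L^2\delta^2|M|)$ over the candidate models.

**Theorem 2.** *Assume (A1)–(A4) and $\beta_{\min}\ge L^2\sigma\delta$. Then*
$$\Pr(\widehat{\mathcal M}^J=S)\ge1-C/\log p .$$

The proof is given in Section S4. The theorem allows $\gamma=0$, and so resolves the cancellation problem in Remark 3 of HZLW. It does not require $\rho$ to be estimable.

### 3.3 Endogenous Networks

When $W$ depends on the data, several directions in $V$ may have convincing sparse fits. We keep all of them. Following the debiasing idea of Javanmard and Montanari (2014), let $Q=(q_1,\dots,q_p)$, where $q_j$ minimizes
$$\|q\|_n+\delta^{-1}\|X^\top q/n-e_j\|_\infty$$
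and $e_j$ is the $j$th unit vector.

For a candidate $(v,M)$, let $b$ and $u$ be the least squares coefficient and residual of $v$ on the features in $M$. Call the candidate *certified* if $u\ne0$ and
$$\max\big(\|X^\top u\|_\infty,\|Q^\top u\|_\infty\big)/n\le L\delta\|u\|_n,\qquad \min_{j\in M}|b_j|\ge L^2\delta(1+m\delta)\|u\|_n .$$
Let $\widehat{\mathcal M}^U$ be the union of the certified models.

**Theorem 3.** *Assume (A1), (A3), (A4) and $\beta_{\min}\ge3L^2\sigma\delta(1+m\delta)$. The matrix $W$ may depend on $(X,\varepsilon)$ in any way. With probability at least $1-C/p$,*
$$S\subset\widehat{\mathcal M}^U\qquad\text{and}\qquad|\widehat{\mathcal M}^U|\le s+m .$$

The proof is given in Section S5. When $m\lesssim\sqrt{n/\log p}$, the signal requirement is again of order $\sigma\delta$.

### 3.4 Lower Bounds

**Theorem 4.** *Let $b>0$, and let the errors be $N(0,\sigma^2)$.*

*(a) Let $x_i\sim N(0,I)$. Fix any known $W$ and $\rho$ with $I-\rho W$ invertible. For every rule with $|\widehat{\mathcal M}|\le d<p-s+1$, there is a $\beta$ with $s$ nonzero entries, all equal to $b$, such that*
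$$\Pr(S\subset\widehat{\mathcal M})\le\frac{nb^2/(2\sigma^2)+\log2}{\log\{(p-s+1)/d\}} .$$

*(b) Let $0<\rho_0\le1/4$, $s\le m$ and $s+m\le p$. There are two models with $\rho=\pm\rho_0$, disjoint supports of sizes $s$ and $m$, and $\beta_{\min}\ge b$, whose laws of $(X,W,Y)$ are within $3\rho_0+o(1)$ in total variation as $n\to\infty$. Both satisfy (A1) and (A3), with an absolute constant $K$ and $\kappa=\rho_0^2$. In both, $W$ is a row-normalized adjacency matrix determined by $X$.*

The proof is given in Section S6.

**Remark 2.** For $s\le d\le\sqrt p$ and $p\to\infty$, part (a) rules out sure screening when $b\le c\sigma\delta$. In that model $\gamma=b^2/(sb^2+\sigma^2)$. So the signal rates of Theorems 1 and 2 are optimal, and this holds on each fixed network. Part (a) is a standard Fano argument; see Wainwright (2009) and Zhu (2026) for related bounds.

**Remark 3.** Suppose a rule has the sure screening property in both models of part (b). In the first model it then selects at least $s+m$ features with probability at least $1-3\rho_0-o(1)$. Hence the size in Theorem 3 cannot be lowered by even one, however strong the signal is. In particular, (A2) cannot be dropped from Theorem 2. The construction is a version of the reflection problem of Manski (1993).

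## 4. Conclusion

Under our tail and design conditions, an exogenous network does not change the order of the signal needed for marginal screening or for exact recovery. A data-dependent network can force $m$ additional features into the selected model, and at the signal level of Theorem 3 it never forces more.

Three topics remain open. First, our signal thresholds are optimal in order, but we do not determine their constants. Second, for endogenous networks with $m\gg\sqrt{n/\log p}$, we do not know whether the factor $1+m\delta$ is necessary. Third, a practical choice of $L$ calls for a numerical study, which we have not carried out.

## Supplementary Material

### S1. A Lemma on the Network Lag

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $Z$ has independent centered coordinates with sub-Gaussian norms at most $C$, then
$$\Pr(|Z^\top AZ-EZ^\top AZ|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
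Integrating, the $L^q$ norm of the centered form is at most $C(\sqrt q\|A\|_F+q\|A\|)$ for $q\ge1$.

We need a bilinear version. Let $(U_i,T_i)$ be i.i.d. centered pairs with sub-Gaussian norms at most $C$, and let $\operatorname{tr}B=0$. Then
$$\|U^\top BT\|_{L^q}\le C(\sqrt q\|B\|_F+q\|B\|). \tag{S.1}$$
Indeed, the diagonal part equals $\sum_iB_{ii}(U_iT_i-EU_iT_i)$, and Bernstein's inequality applies. The off-diagonal part is four times the average of $\sum_{i\in\mathcal I,\,l\notin\mathcal I}B_{il}U_iT_l$ over all subsets $\mathcal I$ of the nodes. Each such sum is a centered quadratic form in independent variables, whose matrix is a submatrix of $B$. Hanson–Wright and Minkowski's inequality give (S.1).

From now on $T=Y^*/\sqrt\nu$.

**Lemma 1.** *Assume (A1). Let $G$ be a deterministic $n\times n$ matrix and let $1\le k<n$. There are a number $\alpha$, an orthogonal projection $P$ of rank $k$, and $D\ge0$ with the following properties. Put $H=G-\alpha I$, $B=(I-P)H$ and $\xi=HT$.*

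*(i) $\operatorname{tr}B=0$, $\|B\|_F\le D$ and $\|B\|\le D/\sqrt k$.*

*(ii) $\Pr(\|\xi\|<D/2)\le2e^{-ck}$.*

*(iii) For any $U$ such that $(U_i,T_i)$ are as in (S.1), $\Pr(|U^\top\xi|>C\sqrt k\|\xi\|)\le4e^{-ck}$.*

*Proof.* Minimize $\|(I-P)(G-\alpha I)\|_F$ jointly over $\alpha$ and rank-$k$ projections $P$. A minimizer exists because the objective is at least $|\alpha|\sqrt{n-k}-\|G\|_F$. By the Eckart–Young theorem, we may take $P$ to project onto the $k$ leading left singular vectors of $H$. Differentiating in $\alpha$ gives $\operatorname{tr}B=0$.

Let $\mu_1\ge\dots\ge\mu_n$ be the singular values of $H$, and set
$$D^2=\sum_i\min(\mu_i,\mu_{k+1})^2=k\|B\|^2+\|B\|_F^2 .$$
This proves (i).

Let $A$ be $H^\top H$ with its eigenvalues capped at $\mu_{k+1}^2$. Then $\|\xi\|^2\ge T^\top AT$ and $ET^\top AT=D^2$. Also $\|A\|\le D^2/k$ and $\|A\|_F^2\le D^4/k$. Hanson–Wright gives (ii), which is trivial if $D=0$.

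Finally, $U^\top\xi=(PU)^\top\xi+U^\top BT$. Hanson–Wright bounds the $L^k$ norm of $\|PU\|^2$ by $Ck$. By (i) and (S.1), the $L^k$ norm of $U^\top BT$ is at most $C\sqrt kD$. Markov's inequality and (ii) give (iii). ∎

### S2. Proofs of Proposition 1 and Theorem 1

Condition on $W$, and apply Lemma 1 with $G=W(I-\rho W)^{-1}$ and $k=\lceil C\log p\rceil$. Here $k<n$ because $\delta\le c$. Since $WY=GY^*$ and $Y=Y^*+\rho GY^*$, we have $V=\operatorname{span}(T,\xi)$.

A union bound shows that, with probability at least $1-C/p$, we have $\|\xi\|\ge D/2$ and
$$|\langle U,\xi\rangle_n|\le C\delta\|\xi\|_n\qquad\text{for }U=X_1,\dots,X_p,\ T,\ \varepsilon/\sigma. \tag{S.2}$$
Under (A3) we may include $U=X\beta/\|\beta\|$. By Bernstein's inequality, we may also assume that $\|X_j\|_n^2$, $\|T\|_n^2$ and $\|\varepsilon/\sigma\|_n^2$ are within $C\delta$ of $1$, and that $|\langle X_j,T\rangle_n-r_j|\le C\delta$. Thus $|\widehat r_j-r_j|\le C\delta$.

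If $\xi=0$, then $\widehat R_j=|\widehat r_j|$. Otherwise put
$$y=Y^*/\|Y^*\|_n,\qquad \xi_\perp=\xi-\langle\xi,y\rangle_ny,\qquad z=\xi_\perp/\|\xi_\perp\|_n .$$
By (S.2),
$$\|\xi_\perp\|_n\ge\|\xi\|_n/2,\qquad\|X^\top z\|_\infty/n\le C\delta. \tag{S.3}$$
The vectors $y,z$ form an orthonormal basis of $V$, so
$$\widehat R_j^2-\widehat r_j^2=\langle X_j,z\rangle_n^2/\|X_j\|_n^2\le C\delta^2 .$$
This proves Proposition 1.

In Theorem 1, take the constant in the lower bound on $c_\gamma$ large enough that $|\widehat R_j-|r_j||\le\sqrt{c_\gamma}/4$. Every $j\in S$ then has $\widehat R_j\ge(\sqrt2-1/4)\sqrt{c_\gamma}$ and is selected. Every selected $j$ has $r_j^2\ge c_\gamma/2$, so (2.2) bounds their number. ∎

### S3. Proof of Proposition 2

*Step 1: an event that does not involve $W$.* We use the matrix deviation inequality (Vershynin, 2018, Section 9.1). Let $A$ have $n$ independent isotropic rows with sub-Gaussian norms at most $C$, and let $\mathcal T$ have Gaussian width $w$ and radius $R$. Then, with probability at least $1-2e^{-t^2}$,
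$$\sup_{x\in\mathcal T}\big|\|Ax\|-\sqrt n\|x\|\big|\le C(w+tR).$$
Apply this to $A=X\Sigma^{-1/2}$ and $\mathcal T=\{\Sigma^{1/2}d:\|d\|=1,\ \|d\|_1\le4\sqrt m\}$. Here $w\le C\sqrt{m\log p}$ and $R\le C$. With $t=\sqrt{\log p}$ and (A4), we obtain
$$(\kappa/2)\|d\|^2\le\|Xd\|_n^2\le C\|d\|^2\qquad\text{whenever }\|d\|_1\le4\sqrt m\|d\|. \tag{S.4}$$
This covers all $3m$-sparse vectors. In particular,
$$\|P_Mx\|_n\le C\sqrt{|M|}\,\|X^\top x\|_\infty/n\qquad\text{for }|M|\le3m. \tag{S.5}$$

Bernstein's inequality shows that the objective defining $q_j$ is at most $C$ at $q=X\Sigma^{-1}e_j$, for all $j$. Hence
$$\|q_j\|_n\le C,\qquad\|X^\top q_j/n-e_j\|_\infty\le C\delta. \tag{S.6}$$

Let $\mathcal X$ consist of the vectors $X_j$, $(I-P_S)X_j$ and $(I-P_S)q_j$, and the columns of $X_S(X_S^\top X_S/n)^{-1}$. These at most $4p$ vectors depend only on $X$ and have $\|\cdot\|_n$ norm at most $C$. Conditioning on $X$ and using sub-Gaussian tails gives
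$$|\langle x,\varepsilon\rangle_n|\le C\sigma\delta\qquad(x\in\mathcal X). \tag{S.7}$$
With probability at least $1-C/p$, (S.4)–(S.7) hold, and $\|\varepsilon\|_n/\sigma$ and $\|Y^*\|_n/\sqrt\nu$ are within $C\delta$ of $1$. We work on this event.

*Step 2: a good grid point.* Some grid point equals $(Y^*+h)/\|Y^*\|_n$ with $\|h\|_n\le\|Y^*\|_n/N\le\sigma\delta$. Rescale $v,\lambda,\theta$ by $\|Y^*\|_n$, which does not change the sets produced by (3.1). Then $v=Y^*+h$, and the dyadic grid spans $[\sigma\delta,\sigma/2]$.

Let $b^\circ$ and $u^\circ$ be the least squares coefficient and residual of $v$ on $X_S$, with $b^\circ$ extended by zeros. By the Cauchy–Schwarz inequality, (S.7) also holds for $\varepsilon+h$. Together with (S.5), this gives a constant $C_1\ge1$ with
$$\|b^\circ-\beta\|_\infty,\ \ \|X^\top u^\circ\|_\infty/n,\ \ \|Q^\top u^\circ\|_\infty/n\ \le C_1\sigma\delta,\qquad\sigma/2\le\|u^\circ\|_n\le2\sigma. \tag{S.8}$$
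Choose grid values $\lambda\in[2C_1\sigma\delta,4C_1\sigma\delta]$ and $\theta\in[4\lambda/\kappa,8\lambda/\kappa]$. For large $L$ these exist, and $\min_{j\in S}|b_j^\circ|\ge2\theta$.

*Step 3: contraction.* This step follows the idea of Zhang (2013). Let $\Gamma=A\triangle S$, and suppose $|\Gamma|\le s$, as is true initially. Put $d=b-b^\circ$, with $b$ from (3.1). The vector $X^\top u^\circ/n$ vanishes on $S$ and is at most $\lambda/2$ in absolute value elsewhere. Multiplying the optimality conditions by $d$ therefore gives
$$\|Xd\|_n^2\le\lambda\|d_\Gamma\|_1-(\lambda/2)\|d_{(A\cup S)^c}\|_1 .$$
Hence $\|d\|_1\le(\sqrt{2s}+2\sqrt s)\|d\|\le4\sqrt m\|d\|$. By (S.4),
$$\|d\|\le2\lambda\sqrt{|\Gamma|}/\kappa\le\theta\sqrt{|\Gamma|}/2 .$$
Every index misclassified by the new set has $|d_j|\ge\theta$, so there are at most $|\Gamma|/4$ of them. After the prescribed number of updates, $A=S$. ∎

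### S4. Proof of Theorem 2

We keep the notation of Lemma 1 and Section S2. The bound that follows directly from (S.2) and (S.5) for $\langle P_S\varepsilon,\xi\rangle_n$ is too large by a factor $\sqrt s$. The next lemma removes this factor.

**Lemma 2.** *Under (A1)–(A4), with probability at least $1-C/\log p$,*
$$|\langle P_S\varepsilon,\xi\rangle_n|\le C\sigma\sqrt s\,\delta^2\|\xi\|_n .$$

*Proof.* Let $\Pi=P_S$ if $\lambda_{\min}(X_S^\top X_S/n)\ge\kappa/2$, and let $\Pi=0$ otherwise. Then $\Pi\preceq(C/n)X_SX_S^\top$, so $E\Pi\preceq C(s/n)I$. Write $T=t+\varepsilon/\sqrt\nu$ with $t=X\beta/\sqrt\nu$. Then
$$\varepsilon^\top\Pi\xi=(P\Pi\varepsilon)^\top\xi+\varepsilon^\top\Pi Bt+\varepsilon^\top\Pi B\varepsilon/\sqrt\nu .$$
Conditioning on $X$, and using (S.1) for the second line and Hanson–Wright for the third, we get
$$\begin{aligned}
E\|P\Pi\varepsilon\|^2&=\sigma^2\operatorname{tr}(P\,E\Pi)\le C\sigma^2ks/n,\\
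E(\varepsilon^\top\Pi Bt)^2&\le(C\sigma^2/n)\textstyle\sum_{j\in S}E(X_j^\top Bt)^2\le C\sigma^2D^2s/n,\\
E(\varepsilon^\top\Pi B\varepsilon-\sigma^2\operatorname{tr}\Pi B)^2&\le C\sigma^4E\|\Pi B\|_F^2\le C\sigma^4D^2s/n .
\end{aligned}$$

We next show that $E(\operatorname{tr}\Pi B)^2\le CD^2s/n$. Let $\mathcal J=\operatorname{span}(I,\mathbf 1\mathbf 1^\top)$. Since $\operatorname{tr}B=0$, we can write $B=\tau(\mathbf 1\mathbf 1^\top-I)+B_1$, with $B_1\perp\mathcal J$ and $\tau^2n(n-1)\le D^2$. The first component contributes at most
$$\tau^2E\{(\mathbf 1^\top\Pi\mathbf 1)^2+s^2\}\le\tau^2(n\,\mathbf 1^\top E\Pi\,\mathbf 1+s^2)\le CD^2s/n .$$

For the second component, consider the nonnegative quadratic form $B_1\mapsto E(\operatorname{tr}\Pi B_1)^2$ on $\mathcal J^\perp$. Its trace is at most $E\|\Pi\|_F^2\le s$. The rows of $X$ are i.i.d., so the form is invariant under simultaneous permutations of rows and columns. Each eigenspace is therefore a representation of the symmetric group.

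The trivial representation does not occur, because the invariant matrices form $\mathcal J$. The sign representation does not occur, because every matrix position is fixed by some transposition. For $n\ge5$, which (A4) ensures, all other irreducible representations have dimension at least $n-1$ (Rasala, 1977). So every eigenvalue is at most $s/(n-1)$, and the claim follows.

Since $\sigma^2\le\nu$, Markov's inequality now shows that, with probability at least $1-C/\log p$,
$$|\varepsilon^\top\Pi\xi|\le\sigma\sqrt{s/n}\,(\log p)(\|\xi\|+D).$$
With probability at least $1-C/p$ we also have $D\le2\|\xi\|$ and $\Pi=P_S$. Dividing by $n$ completes the proof. ∎

We work on the events of Sections S2 and S3 and of Lemma 2. By Proposition 2, it suffices to show that $S$ strictly beats every other model $M$ with $|M|\le m$. Fix such an $M$, and put
$$F=M\cup S,\quad f=|M\setminus S|,\quad g=|S\setminus M|,\quad\omega=\|\beta_{S\setminus M}\|/\sigma,\quad\eta=L^2\delta^2,\quad\Delta=\omega^2+\eta f .$$
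Then $\omega^2\ge L^2\eta g$, $\Delta\ge\eta$ and $\eta m\le1/L$.

Let $a_M=\|(I-P_M)y\|_n^2$, $a=a_S$ and $\bar a=1-a$. Since $\Lambda(S)\le a$, it suffices to prove
$$\Lambda(M)>\ell:=a\,e^{\eta(g-f)} .$$
Note that $\ell\le a(1+2\eta g-\eta f/2)$, because $\eta|g-f|\le1$.

By (S.5) and (S.7), $\|P_S\varepsilon\|_n\le C\sigma\sqrt s\,\delta$, whereas $\|\beta\|\ge L^2\sigma\sqrt s\,\delta$. Therefore
$$\|P_SY^*\|_n\ge c\|\beta\|,\qquad\sigma/2\le\|(I-P_S)Y^*\|_n\le2\sigma,\qquad\bar a/a\ge cL^2\eta s. \tag{S.9}$$

*Step 1: the true direction.* The operator $P_F-P_S$ projects onto the span of $(I-P_S)X_j$, $j\in M\setminus S$. By (S.4), the normalized Gram matrix of these vectors has eigenvalues at least $\kappa/2$. So (S.7) gives
$$\|(P_F-P_S)Y^*\|_n\le C\sigma\sqrt f\,\delta .$$

Let $\widehat b$ be the least squares coefficient of $Y^*$ on $X_F$. By the last display and (S.4), it is within $C\sigma\sqrt f\delta$ in Euclidean norm of the coefficient on $X_S$. By (S.7), the latter is within $C\sigma\delta$ of $\beta$ in each coordinate. Thus $\|\widehat b_{S\setminus M}-\beta_{S\setminus M}\|\le C\sigma\sqrt{f+g}\,\delta$.

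Next, $(P_F-P_M)Y^*=(I-P_M)X_{S\setminus M}\widehat b_{S\setminus M}$. By (S.4), its $\|\cdot\|_n$ norm is comparable to $\|\widehat b_{S\setminus M}\|$. We also have
$$a_M-a=\|(P_F-P_M)y\|_n^2-\|(P_F-P_S)y\|_n^2 .$$
With (S.9), this gives $a_M-a\ge a(c\omega^2-Cf\delta^2)$. For large $L$ we conclude that
$$a_M-\ell\ge ca\Delta,\qquad\|(P_M-P_S)y\|_n^2\le Ca\Delta. \tag{S.10}$$
If $\xi=0$, then $\Lambda(M)=a_M$ and we are done. Assume now that $\xi\ne0$.

*Step 2: the orthogonal direction.* By (S.3) and (S.5), $\|P_Fz\|_n^2\le C(s+f)\delta^2$. Hence
$$\begin{aligned}
\|(I-P_M)z\|_n^2-\ell&\ge\bar a-2a\eta s+a\eta f/2-C(s+f)\delta^2\\
&\ge c\{\bar a+L(s+f)\delta^2\}.
\end{aligned}\tag{S.11}$$
We check the last inequality in two cases. If $a\ge1/2$, then (S.9) gives $\bar a\ge cL^2\eta s$, so the middle expression is at least $\bar a/2+\eta f/8$. If $a<1/2$, then (A4) makes it at least $1/4$, while the term in braces is at most $2$.

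*Step 3: the cross term.* We have $P_SY^*=X\beta+P_S\varepsilon$ and $(I-P_S)Y^*=\varepsilon-P_S\varepsilon$. Also $\sigma\sqrt s\,\delta\le\min(\|\beta\|,\sigma)$. So (S.2), Lemma 2 and (S.9) give
$$|\langle P_Sy,\xi\rangle_n|\le C\delta\sqrt{\bar a}\,\|\xi\|_n,\qquad|\langle(I-P_S)y,\xi\rangle_n|\le C\delta\sqrt a\,\|\xi\|_n .$$
The vector $w=P_Sy-\bar ay=aP_Sy-\bar a(I-P_S)y$ is orthogonal to $y$. Therefore, by (S.3),
$$|\langle P_Sy,z\rangle_n|=|\langle w,\xi\rangle_n|/\|\xi_\perp\|_n\le C\delta\sqrt{a\bar a}.$$
Now $-\langle(I-P_M)y,z\rangle_n=\langle P_Sy,z\rangle_n+\langle(P_M-P_S)y,P_Fz\rangle_n$. Using (S.10) and $\delta^2\le\Delta/L^2$, we obtain
$$\langle(I-P_M)y,z\rangle_n^2\le(C/L)\,a\Delta\{\bar a+L(s+f)\delta^2\}. \tag{S.12}$$

For large $L$, (S.10)–(S.12) show that the $2\times2$ matrix of the form $I-P_M-\ell I$ in the basis $(y,z)$ has positive diagonal entries and a positive determinant. Hence $\Lambda(M)>\ell$. ∎

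### S5. Proof of Theorem 3

We work on the event of Section S3. By (S.8) and the signal condition, the candidate with model $S$ found there is certified when $L$ is large. So $S\subset\widehat{\mathcal M}^U$.

Rescale every certified candidate so that its residual has $\|u\|_n=1$, and extend its coefficient by zeros. We first claim the following. If three certified candidates satisfy $v=\alpha'v'+\alpha''v''$ with $|\alpha'|+|\alpha''|\le7$, then
$$M\subset M'\cup M''\qquad\text{and}\qquad|\alpha'|+|\alpha''|\ge2/3. \tag{S.13}$$

To prove this, put $d=b-\alpha'b'-\alpha''b''$. This vector is $3m$-sparse, and $Xd=\alpha'u'+\alpha''u''-u$. Certification bounds both $\|X^\top Xd\|_\infty/n$ and $\|Q^\top Xd\|_\infty/n$ by $8L\delta$. By (S.4),
$$\|d\|_1^2\le(6m/\kappa)\|Xd\|_n^2\le(48mL\delta/\kappa)\|d\|_1 .$$
Thus $\|d\|_1\le CLm\delta$ and $\|Xd\|_n^2\le CL^2m\delta^2\le1/9$. The triangle inequality gives $1=\|u\|_n\le|\alpha'|+|\alpha''|+1/3$. By (S.6),
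$$\|d\|_\infty\le8L\delta+C\delta\|d\|_1\le CL\delta(1+m\delta)<L^2\delta(1+m\delta).$$
An index in $M\setminus(M'\cup M'')$ would have $d_j=b_j$, contradicting certification. This proves (S.13).

As in Auerbach's lemma, choose certified vectors $v_1,v_2$ that span a parallelogram of maximal area. By Cramer's rule, every certified vector is a combination of $v_1$ and $v_2$ with coefficients in $[-1,1]$. If all certified vectors are collinear, take $v_1=v_2$ to be the longest and set the second coefficients to zero.

Write the vector certified with model $S$ as $v_0=\alpha_1v_1+\alpha_2v_2$. By (S.13) we may assume $|\alpha_1|\ge1/3$. Eliminating $v_1$, every certified vector is a combination of $v_0$ and $v_2$ with coefficients bounded by $3$ and $4$. Applying (S.13) again gives $\widehat{\mathcal M}^U\subset S\cup M_2$, where $M_2$ is the model of $v_2$. This set has at most $s+m$ elements. ∎

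### S6. Proof of Theorem 4

(a) The data are equivalent to $(X,Y^*)$. Let $J$ be uniform on $\{s,\dots,p\}$, and take $\beta=b(e_1+\dots+e_{s-1}+e_J)$. Compare the joint law of $J$ and the data with the law in which the term $be_J$ is omitted. Their Kullback–Leibler divergence is $nb^2/(2\sigma^2)$.

Under the second law $J$ is independent of the data, so $\{J\in\widehat{\mathcal M}\}$ has probability at most $d/(p-s+1)$. Let $\pi$ be its probability under the first law. The data processing inequality gives
$$\pi\log\{(p-s+1)/d\}-\log2\le nb^2/(2\sigma^2).$$
Some value of $J$ has success probability at most $\pi$.

(b) Take disjoint sets $S_+$ and $S_-$ of sizes $s$ and $m$. Let $u_\pm\in\mathbb R^{|S_\pm|}$ be the unit vectors with equal positive entries. Let $\zeta_1,\zeta_2\in\{-1,1\}^n$ have independent uniform entries, and let $g_{i\pm}$ be independent standard Gaussian vectors. Set
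$$x_{i,S_\pm}=u_\pm\frac{\zeta_{1i}\mp\rho_0\zeta_{2i}}{\sqrt{1+\rho_0^2}}+(I-u_\pm u_\pm^\top)g_{i\pm},$$
and let all other features be independent $N(0,1)$. The covariance $\Sigma$ has unit diagonal and eigenvalues $1$ and $1\pm(1-\rho_0^2)/(1+\rho_0^2)$. The tail conditions hold with an absolute constant, and $X$ determines $\zeta_1$ and $\zeta_2$.

Let $\mathcal A$ be the event that each sign occurs at least $n/3+1$ times in $\zeta_1$. Its probability tends to one. On $\mathcal A$, let node $i$ follow every $l\ne i$ with $\zeta_{1l}=\zeta_{2i}$. Off $\mathcal A$, use the complete graph. On $\mathcal A$, the row-normalized matrix satisfies
$$W\zeta_1=\zeta_2,\qquad\operatorname{tr}W=0,\qquad\|W\|_F^2\le3 .$$

Take $\rho=\pm\rho_0$, and let $\beta$ equal $\tau\sqrt{1+\rho_0^2}\,u_\pm$ on $S_\pm$ and zero elsewhere, with $\tau=b\sqrt m$. Then $\beta_{\min}\ge b$. On $\mathcal A$ we have $X\beta=\tau(I\mp\rho_0W)\zeta_1$, and so
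$$Y=\tau\zeta_1+(I\mp\rho_0W)^{-1}\varepsilon .$$
The two models therefore have the same conditional mean.

Put $x=\sqrt3\rho_0<1/2$. Given $X$ in $\mathcal A$, the divergence of $N(\tau\zeta_1,\sigma^2I)$ from either conditional law of $Y$ is
$$\tfrac12\rho_0^2\|W\|_F^2-\log\det(I\mp\rho_0W)\le\frac{x^2}2+\sum_{k\ge2}\frac{x^k}k\le\frac92\rho_0^2 .$$
Here we used $|\operatorname{tr}W^k|\le\|W\|_F^k$ for $k\ge2$. By Pinsker's inequality, each conditional law is within $3\rho_0/2$ of this Gaussian law in total variation. The triangle inequality and $\Pr(\mathcal A)\to1$ complete the proof. ∎
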